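\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,braket}
\usepackage[margin=25mm]{geometry}
\usepackage[ruled]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newenvironment{proof}{\medskip\noindent{\scshape Proof:}}{\quad $\Box$\medskip}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Quantum Relaxations of the Maximum Cut Problem:\\ A Square-Root Law for Space Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bfseries Abstract:}
A quantum relaxation of the maximum cut problem replaces a graph on $n$ vertices by a Hamiltonian on $n/r$ qubits, and rounds a state of high energy to a cut.
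Teramoto, Raymond, Wakakuwa, and Imai asked for the information-theoretic trade-off between the compression ratio $r$ and the approximation ratio, and they conjectured the value $\frac12(1+r^{-2})$.
We determine this trade-off up to a factor of order $\sqrt{\log r}$, among all Hamiltonians that are linear in the edge weights and all roundings that depend only on the state.
The best ratio lies between $\frac12+\Omega(1/\sqrt{r\log r})$ and $\frac12+O(1/\sqrt r)$.
The first bound is attained by an explicit quantum random access code with an efficient rounding algorithm.
The second needs no assumption on the norm or locality of the Hamiltonian, and holds even if the rounding knows the state exactly.
In contrast, relaxations with commuting terms or with one-shot rounding cannot exceed $\frac12+O(1/r)$.
Thus non-commutativity improves the compression ratio almost quadratically, and no greater polynomial improvement is possible.
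\end{quote}

\section{Introduction}
\subsection{Backgrounds}
Quantum Random Access Optimization (QRAO), introduced by Fuller et al.~\cite{fuller}, stores several binary variables per qubit by means of a quantum random access code (QRAC)~\cite{ambainis}.
For the maximum cut problem (MaxCut), it builds a Hamiltonian whose expectation on the encoding of a cut is the value of that cut.
Any state whose energy reaches the optimum cut value can then be rounded to an approximate solution.
The approximation ratio is $5/9$ with three bits per qubit and $5/8$ with two.

Teramoto, Raymond, Wakakuwa, and Imai~\cite{teramoto} obtained the ratio $13/18$ with three bits in two qubits.
All three values equal $\frac12(1+r^{-2})$, where $r$ is the number of bits per qubit.
They conjectured this formula for general QRACs~\cite[Conjecture 14]{teramoto}, and proposed an information-theoretic analysis of the trade-off as a way to find the limits of the method.
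A second question motivates their work.
The terms of a relaxed Hamiltonian do not commute, and one would like to know whether this gives anything that a classical compression of the same size cannot give.

Later work has produced recursive variants of QRAO~\cite{kondo}, optimal QRACs that save one or two qubits~\cite{suzuki-code,tan}, and Hamiltonians built from a given decoding measurement~\cite{suzuki-decoder}.
Hadfield proved hardness results for the energy and state preparation problems of the standard encodings~\cite{hadfield-energy,hadfield-preparation}.
Closest to our subject is his study of the cost of compression~\cite{hadfield-free}.
It bounds the expectation-value margins and the number of copies needed to read individual bits, and leaves open what this implies for approximation ratios.
We know of no earlier guarantee for QRAC-based relaxations whose excess over $\frac12$ decays more slowly than $1/r$, and of no limit that applies to arbitrary relaxed Hamiltonians.

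\subsection{Our Results}
We consider every Hamiltonian of the form $H(w)=\sum_e w_eH_e$, where $w$ is the vector of edge weights, and every rounding that depends only on the relaxed state.
As in~\cite{fuller,teramoto}, the approximation ratio is guaranteed for states whose energy is at least the optimum cut value.
Let $\gamma^*(n,q)$ be the best ratio for $n$ vertices and $q$ qubits (Definition~\ref{def:relaxation}), and let $r=n/q\geq2$.
Our main result is
\begin{equation}
\frac12+\frac{c}{\sqrt{r\log r}}\ \leq\ \gamma^*(n,q)\ \leq\ \frac12+\frac{C}{\sqrt r}
\qquad\text{whenever } q\geq C\log^2r,
\label{eq:main}
\end{equation}
where $c,C>0$ are absolute constants.
The paper has three parts.

$(i)$ We construct a relaxation that attains the left side of \eqref{eq:main} (Theorem~\ref{thm:construction} and Corollary~\ref{cor:construction}).
Blocks of vertices are encoded by a QRAC, each edge term acts on at most two blocks, and the energy of an encoded cut is exactly its value.
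No graph coloring is needed, so the compression ratio is the same on every graph.
The rounding uses $\mathrm{poly}(r)\log n$ copies of the state.
In particular, the conjectured value $\frac12(1+r^{-2})$ is not the limit of QRAC-based relaxations.

$(ii)$ We show that the ratio is at most $\frac12+O(1/r)$ if the terms $H_e$ commute, or if the rounding measures one copy of the state, as magic state rounding does (Proposition~\ref{prop:classical}).
For the ratio $\frac12+\beta$ and large $n$, such relaxations need $\Omega(\beta n)$ qubits, while ours needs $O(\beta^2\log(1/\beta)\,n)$.
At the extreme of compression the separation is superpolynomial: with $O(\log^2n)$ qubits we reach a ratio for which commuting terms need $\Omega(\sqrt{n\log n})$ qubits.

$(iii)$ We prove the right side of \eqref{eq:main} (Corollary~\ref{cor:limit}).
It follows from a statement that does not mention rounding.
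A linear matrix inequality in the edge weights that separates graphs with maximum cut fraction at most $\frac12+\beta$ from those with fraction at least $1-\beta$ must have size $\exp(\Omega(\beta^2n))$ (Theorem~\ref{thm:lmi}).

Two familiar methods do not give $(iii)$.
The bounds for random access codes~\cite{nayak,benaroya} concern observables of bounded norm, while our terms $H_e$ may have any norm.
The lower bounds for general semidefinite relaxations~\cite{lrs,kothari} cannot apply near the ratio $\frac12$, because the polynomial-size program of Goemans and Williamson~\cite{gw} already achieves $0.878$.
That program imposes constraints on its matrix variable, whereas a quantum relaxation optimizes over all states.

Table~\ref{tab:ratios} compares the results.
They concern large $r$, and we have not optimized the constants.
We do not claim that the relaxed state can be prepared efficiently.

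\begin{table}[tb]
\centering
\caption{Compression and approximation ratios of quantum relaxations for MaxCut}
\label{tab:ratios}
\begin{tabular}{|l||c|l|}
\hline
Relaxation & compression ratio & approximation ratio\\ \hline
$(3,2)$-QRAO~\cite{teramoto} & $1.5$ & $13/18$\\
$(2,1)$-QRAO~\cite{fuller} & $2$ & $5/8$\\
$(3,1)$-QRAO~\cite{fuller} & $3$ & $5/9$\\
Conjecture of~\cite{teramoto} & $r$ & $\frac12(1+r^{-2})$\\ \hline
Our construction (Corollary~\ref{cor:construction}) & $r$ & $\frac12+\Omega(1/\sqrt{r\log r})$\\
Commuting or one-shot (Proposition~\ref{prop:classical}) & $r$ & at most $\frac12+O(1/r)$\\
Every relaxation (Corollary~\ref{cor:limit}) & $r$ & at most $\frac12+O(1/\sqrt r)$\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}
\subsection{Basic Notation}
We write $\log$ for the logarithm to base two.
For a matrix $Y$, let $\|Y\|$ be its Frobenius norm and $\|Y\|_{\mathrm{op}}$ its operator norm.
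For a Hermitian matrix $K$ we put
\[
K[Y]:=\Tr[Y^\dagger KY].
\]
If $K\succeq0$, then $K[Y+Y']\leq2K[Y]+2K[Y']$.

Let $\Ent(\rho)=-\Tr[\rho\ln\rho]$ be the von Neumann entropy and $\KL(\rho\|\sigma)=\Tr[\rho(\ln\rho-\ln\sigma)]$ the relative entropy.
We use the standard inequality
\begin{equation}
\KL(\rho\|\sigma)\geq\|\sqrt\rho-\sqrt\sigma\|^2.
\label{eq:hellinger}
\end{equation}
It follows by summing the scalar inequality $a\ln(a/b)-a+b\geq(\sqrt a-\sqrt b)^2$ over the eigenvalues $a$ of $\rho$ and $b$ of $\sigma$, weighted by the squared overlaps of the eigenvectors.

A matrix-valued function $\Psi$ on $\{\pm1\}^U$ has a Fourier expansion $\Psi(z)=\sum_{S\subseteq U}\Psi_S\prod_{i\in S}z_i$, and $\E_z\|\Psi(z)\|^2=\sum_S\|\Psi_S\|^2$.
When this sum is one, we call
\[
L(\Psi):=\sum_{S\subseteq U}|S|\,\|\Psi_S\|^2
\]
the \textit{mean degree} of $\Psi$.

\subsection{Quantum Relaxations and Rounding}
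An $(m,d)$-QRAC encodes $m$ bits into $d$ qubits so that any one chosen bit can be recovered with probability greater than $\frac12$.

A graph on $[n]$ is a vector $w$ of nonnegative weights indexed by the $M:=\binom n2$ unordered pairs $e=ij$.
We identify a set of pairs with its indicator vector, and write
\[
|w|:=\sum_ew_e,\qquad
\cut_w(x):=\sum_{ij}w_{ij}\frac{1-x_ix_j}{2},\qquad
\OPT(w):=\max_{x\in\{\pm1\}^n}\cut_w(x).
\]
For a family of matrices $(H_e)$ we put $H(w):=\sum_ew_eH_e$.

\begin{defn}
\label{def:relaxation}
A $q$-qubit relaxation is a family $(H_e)$ of Hermitian operators on $q$ qubits such that $\lambda_{\max}(H(w))\geq\OPT(w)$ for every graph $w$.
A rounding is an arbitrary map from density operators $\rho$ to distributions $\mu_\rho$ on $\{\pm1\}^n$.
The pair has approximation ratio $\gamma$ if, for all $w$ and $\rho$,
\[
\Tr[H(w)\rho]\geq\OPT(w)\quad\Longrightarrow\quad\E_{y\sim\mu_\rho}[\cut_w(y)]\geq\gamma\,\OPT(w).
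\]
We denote the supremum of the attainable ratios by $\gamma^*(n,q)$.
\end{defn}

The graph enters only through the linear map $w\mapsto H(w)$.
Some restriction of this kind is necessary.
If the Hamiltonian or the rounding could depend on the graph arbitrarily, a cut could be computed classically, and the ratio would no longer measure the compression.

The guarantees in~\cite{fuller,teramoto} have the form above: they bound the expected value of one sample from a measurement that does not use the weights.
Once the assignment of vertices to qubits is fixed, the relaxations based on coloring also forbid edges inside a block.
Remark~\ref{rem:layout} shows that our limits cover this case.

\section{The Trade-off between Compression and Approximability}
\subsection{QRA Coding from Nearly Parallel States}
Fix $0<s\leq\frac14$ and put $\epsilon:=s/1000$.
We first encode a bit $b\in\{\pm1\}$ into the qubit state
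\[
\ket{\varphi_b}:=\frac{\ket0+sb\ket1}{\sqrt{1+s^2}}.
\]
Non-orthogonal truth values were used for satisfiability by Benjamin, Zhao, and Fitzsimons~\cite{benjamin}.
We use them because a product of such states lies almost entirely in a small subspace, so that Schumacher compression~\cite{schumacher} applies.

Let $k:=\lceil21\log(1/s)\rceil$ and $m:=\lfloor k/(6s^2)\rfloor$.
On $m$ qubits, let $\Pi$ project onto the basis states of Hamming weight at most $k$, and let $d:=\lceil\log\mathrm{rank}\,\Pi\rceil$.
Choose an isometry $V$ from $d$ qubits to $m$ qubits whose range contains the range of $\Pi$.
For $x\in\{\pm1\}^m$, write $\ket{\varphi_x}:=\bigotimes_i\ket{\varphi_{x_i}}$ and define the code state
\[
\ket{\phi_x}:=\frac{V^\dagger\Pi\ket{\varphi_x}}{\|\Pi\ket{\varphi_x}\|}.
\]

\begin{lem}
\label{lem:code}
We have $d=O(\log^2(1/s))$ and $d/m\leq14s^2\log(1/s)$.
For all $x,x'$, the trace distance between $V\ket{\phi_x}\otimes V\ket{\phi_{x'}}$ and $\ket{\varphi_x}\otimes\ket{\varphi_{x'}}$ is at most $\epsilon s^4$.
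The map $x\mapsto\ket{\phi_x}$ is an $(m,d)$-QRAC.
\end{lem}
\begin{proof}
The rank of $\Pi$ is at most $(3m/k)^k\leq(2s^2)^{-k}$, so $d\leq2k\log(1/s)$.
Since $k\geq42$, we have $m\geq k/(7s^2)$.
This proves the first assertion.

The Hamming weight of $\ket{\varphi_x}$ is binomial with parameters $m$ and $s^2/(1+s^2)$.
It exceeds $k$ with probability at most $\binom mk s^{2k}\leq2^{-k}$.
The trace distance is therefore at most
\[
\sqrt{1-(1-2^{-k})^2}\leq\sqrt2\,s^{21/2}\leq\epsilon s^4.
\]
Finally, applying $V$ and measuring qubit $i$ in the $X$ basis returns $x_i$ with probability at least $\frac12+\frac{s}{1+s^2}-\epsilon s^4>\frac12$.
\end{proof}

\subsection{Quantum Relaxation Using the New Code}
Divide the vertices arbitrarily into $\lceil n/m\rceil$ blocks of size $m$, adding dummy vertices if necessary, and encode each block as above.
From now on, $V$, $\Pi$, and $\ket{\phi_x}$ denote the tensor products over all blocks.
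After $V$ is applied, there is one qubit for each vertex.

In place of a Pauli operator, we represent a variable by the non-Hermitian matrix
\[
A:=\begin{pmatrix}0&1/s\\ s&0\end{pmatrix},
\qquad A\ket{\varphi_b}=b\ket{\varphi_b},
\qquad\|A\|_{\mathrm{op}}=1/s.
\]
For a pair $ij$ define the penalty
\begin{equation}
P_{ij}:=\frac18\Big((A_i+A_j)^\dagger(A_i+A_j)+(I+A_iA_j)^\dagger(I+A_iA_j)\Big).
\label{eq:penalty}
\end{equation}
Then $0\preceq P_{ij}\preceq s^{-4}I$.
Its expectation in $\ket{\varphi_x}$ is $0$ if $x_i\neq x_j$ and $1$ otherwise.

The expectation of $P_{ij}$ in $V\ket{\phi_x}$ also depends only on $x_ix_j$.
Indeed, flipping $x_l$ applies the Pauli operator $Z_l$ to this state, because $Z_l$ commutes with $\Pi$.
Moreover, $P_{ij}$ commutes with $Z_iZ_j$ and with every $Z_l$ for $l\notin\{i,j\}$.
Let $\kappa_e^0$ and $\kappa_e^1$ be the values of this expectation when $e=ij$ is cut and uncut, respectively.
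By Lemma~\ref{lem:code},
\begin{equation}
0\leq\kappa_e^0\leq\epsilon,\qquad|\kappa_e^1-1|\leq\epsilon.
\label{eq:kappa}
\end{equation}
We define the terms of the relaxed Hamiltonian by
\begin{equation}
H_e:=\frac{\kappa_e^1I-V^\dagger P_eV}{\kappa_e^1-\kappa_e^0}.
\label{eq:hamiltonian}
\end{equation}
Each term acts on at most two blocks and has operator norm $O(s^{-4})$.
By construction,
\begin{equation}
\bra{\phi_x}H(w)\ket{\phi_x}=\cut_w(x)\qquad\text{for all } w \text{ and } x,
\label{eq:exact}
\end{equation}
so $(H_e)$ is a relaxation.

To round a state $\rho$, put $\sigma:=V\rho V^\dagger$ and $B:=A+sA^\dagger$, and consider the positive semidefinite matrix
\[
\Gamma_{ij}:=\mathrm{Re}\,\Tr[B_i^\dagger B_j\sigma].
\]
Normalize it as follows:
\begin{equation}
\nu_i:=\max\{4,\sqrt{\Gamma_{ii}}\},\qquad
G_{ij}:=\frac{\Gamma_{ij}}{\nu_i\nu_j}\ \ (i\neq j),\qquad G_{ii}:=1.
\label{eq:normalize}
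\end{equation}
Since $\Gamma_{ii}/\nu_i^2\leq1$, the matrix $G$ is positive semidefinite.
We apply the hyperplane rounding of Goemans and Williamson~\cite{gw} to $G$.
Algorithm~\ref{alg:rounding} does this from copies of $\rho$, using random Pauli measurements as in~\cite{huang}.

\begin{algorithm}[tb]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\caption{Covariance rounding}
\label{alg:rounding}
\Input{Copies of a relaxed state $\rho$; an accuracy $\xi>0$.}
\Output{A cut $y\in\{\pm1\}^n$.}
For each copy, apply $V$ and measure every qubit in a random Pauli basis. This can be done one block at a time.\\
Estimate every entry of $\Gamma$ to within $\xi$.\\
Find a positive semidefinite matrix $\Gamma'$ whose entries are within $2\xi$ of the estimates. If none is found, return any cut.\\
Compute $G'$ from $\Gamma'$ by \eqref{eq:normalize}.\\
Return the signs of a centered Gaussian vector with covariance $G'$.
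\end{algorithm}

\subsection{Proof of the Approximation Ratio}
The two parts of the penalty \eqref{eq:penalty} have different roles.
The second forces the expectation of $A_iA_j$ to be negative, which contributes a term of order $-s$ to $\Gamma_{ij}$.
The first prevents the remaining terms from canceling this contribution.
Thus we gain order $s$ in the ratio, while paying only order $s^2\log(1/s)$ qubits per vertex.

\begin{lem}
\label{lem:rounding}
Let $\sigma$ be any state, and let $y$ be the signs of a centered Gaussian vector with covariance $G$.
Then, for every pair $ij$,
\[
\Pr[y_i\neq y_j]\geq\frac12+\frac{s}{60}-\frac13\Tr[P_{ij}\sigma].
\]
\end{lem}
\begin{proof}
Let $\kappa:=\Tr[P_{ij}\sigma]$.
We may assume $\kappa\leq2$, since otherwise the right side is negative.
Put
\[
a:=\tfrac12\|(A_i+A_j)\sqrt\sigma\|,\qquad
b:=\tfrac12\|(I+A_iA_j)\sqrt\sigma\|,\qquad
t:=\tfrac12\|(A_i-A_j)\sqrt\sigma\|.
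\]
Then $a^2+b^2=2\kappa$ and $\mathrm{Re}\,\Tr[A_i^\dagger A_j\sigma]=a^2-t^2$.
By the Cauchy--Schwarz inequality,
\[
\mathrm{Re}\,\Tr[A_iA_j\sigma]\leq2b-1\leq2b^2-\tfrac12.
\]
Operators on different qubits commute, so
\[
\Gamma_{ij}=(1+s^2)(a^2-t^2)+2s\,\mathrm{Re}\,\Tr[A_iA_j\sigma]\leq3\kappa-t^2-s.
\]
Since $\|sA^\dagger\|_{\mathrm{op}}=1$ and $a\leq2$, both $\sqrt{\Gamma_{ii}}$ and $\sqrt{\Gamma_{jj}}$ are at most $a+t+1\leq3+t$.
As $(3+t)^2\leq16+3t^2$, we get $16\leq\nu_i\nu_j\leq16+3t^2$.
Therefore
\[
G_{ij}\leq\frac{3\kappa}{16}-\frac{t^2+s}{16+3t^2}\leq\frac{3\kappa-s}{16}.
\]
The signs differ with probability $\frac12-\frac1\pi\arcsin G_{ij}$~\cite{gw}.
This is at least $\frac12-G_{ij}/\pi$ when $G_{ij}\leq0$, and at least $\frac12-G_{ij}/2$ when $G_{ij}\geq0$.
The claim follows in both cases because $16\pi<60$.
\end{proof}

\begin{thm}
\label{thm:construction}
Let $0<s\leq\frac14$ and $\gamma:=\frac12+\frac s{100}$.
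The relaxation \eqref{eq:hamiltonian} uses at most
\[
14s^2\log(1/s)\,n+O(\log^2(1/s))
\]
qubits.
Given $O(s^{-8}\log(n/s))$ copies of any state $\rho$, Algorithm~\ref{alg:rounding} returns a cut $y$ such that
\[
\E[\cut_w(y)]\geq\gamma\,\Tr[H(w)\rho]\qquad\text{for every graph } w.
\]
In particular, its approximation ratio is $\gamma$, and $\OPT(w)\leq\lambda_{\max}(H(w))\leq\OPT(w)/\gamma$.
\end{thm}
\begin{proof}
There are $\lceil n/m\rceil d\leq nd/m+d$ qubits, so Lemma~\ref{lem:code} gives the first claim.

Each $\Gamma_{ij}$ is a combination of at most $16$ Pauli expectations of weight at most two, with coefficients $O(s^{-2})$.
By Hoeffding's inequality, $O(s^{-4}\xi^{-2}\log(n/\epsilon))$ copies give all entries to within $\xi$, except with probability $\epsilon/2$.
In that case semidefinite programming finds a matrix $\Gamma'$, and its entries are within $3\xi$ of those of $\Gamma$.
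Since $\nu_i\geq4$ and $|G_{ij}|\leq1$, we have $|G'_{ij}-G_{ij}|=O(\xi)$.
The function $\arcsin$ is H\"older continuous with exponent $\frac12$, so the probability of cutting an edge changes by $O(\sqrt\xi)$.
Take $\xi$ to be a small constant times $\epsilon^2$.
Then the algorithm satisfies the bound of Lemma~\ref{lem:rounding} with a loss of at most $\epsilon$.

Fix a pair $e$, and put $h:=\Tr[H_e\rho]$.
It suffices to show that $e$ is cut with probability at least $\gamma h$, so we may assume $h>0$.
By \eqref{eq:kappa}, \eqref{eq:hamiltonian}, and $P_e\succeq0$,
\[
h\leq\frac{1+\epsilon}{1-2\epsilon}\leq1+4\epsilon,\qquad
\Tr[P_e\sigma]\leq1+\epsilon-(1-2\epsilon)h\leq1+4\epsilon-h.
\]
Hence
\[
\Pr[e\text{ is cut}]-\gamma h\geq\frac12+\frac s{60}-\epsilon-\frac{1+4\epsilon-h}{3}-\gamma h.
\]
The right side decreases in $h$, and at $h=1+4\epsilon$ it is at least $s/150-4\epsilon>0$.
Summing over the edges proves the bound on $\E[\cut_w(y)]$.
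The eigenvalue bounds follow from this bound and \eqref{eq:exact}.
\end{proof}

\begin{cor}
\label{cor:construction}
There is an absolute constant $C$ such that, if $r=n/q\geq2$ and $q\geq C\log^2r$, then
\[
\gamma^*(n,q)\geq\frac12+\frac1{1000\sqrt{r\log r}}.
\]
\end{cor}
\begin{proof}
Take $s=(100\,r\log r)^{-1/2}$.
Then $\log(1/s)\leq5\log r$, so Theorem~\ref{thm:construction} uses at most $0.7q+O(\log^2r)\leq q$ qubits.
\end{proof}

\subsection{Commuting Hamiltonians and One-Shot Rounding}
A relaxation with commuting terms is a classical optimization problem over $q$ bits.
The following application of Nayak's dimension argument~\cite{nayak} shows that such a relaxation cannot match Corollary~\ref{cor:construction}.
It also shows that the number of copies used in the rounding must grow with $r$.

\begin{prop}
\label{prop:classical}
If the rounding of a $q$-qubit relaxation is a joint measurement of $N$ copies of the state, then its approximation ratio satisfies
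\[
\gamma\leq\frac12+\frac{(2Nq+1)\ln2}{n-1}.
\]
If the terms $H_e$ commute, this bound holds with $N=1$ for every rounding.
\end{prop}
\begin{proof}
Choose $x$ uniformly, and let $w^x$ be the complete bipartite graph with weights $(1-x_ix_j)/2$.
Then $\E_x\OPT(w^x)=n(n-1)/4$, and for every $y$,
\[
\cut_{w^x}(y)=\frac{n^2-(\sum_ix_i)^2-(\sum_iy_i)^2+(x\cdot y)^2}{8}\leq\frac{\OPT(w^x)}2+\frac{(x\cdot y)^2}8.
\]
Let $\rho_x$ be a top eigenstate of $H(w^x)$, and let $y$ be the result of rounding it.
It follows that $\E(x\cdot y)^2\geq2n(n-1)(\gamma-\frac12)$.

Let $\{\Lambda_y\}$ be the measurement.
We have $\Tr[\Lambda_y\rho_x^{\otimes N}]\leq\Tr[\Lambda_y]$, and $\E_x\exp((x\cdot y)^2/4n)\leq\sqrt2$ for each fixed $y$.
Under the joint distribution of $x$ and $y$, therefore,
\[
\E\exp\big((x\cdot y)^2/4n\big)\leq\sqrt2\sum_y\Tr[\Lambda_y]=2^{Nq+1/2}.
\]
Jensen's inequality gives the bound.
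If the terms commute, choose every $\rho_x$ from a common eigenbasis.
On these states, any rounding can be carried out by measuring one copy in that basis.
\end{proof}

\subsection{The Limit for Arbitrary Quantum Relaxations}
We first eliminate the rounding.
A good approximation ratio forces the largest eigenvalue to be small on graphs without a large cut.

\begin{lem}
\label{lem:reduction}
Let $0<\beta\leq\frac14$, and suppose a relaxation has a rounding with ratio $\gamma>\frac12+2\beta$.
Then $\lambda_{\max}(H(w))<(1-\beta)|w|$ for every nonzero $w$ with $\OPT(w)\leq(\frac12+\beta)|w|$.
\end{lem}
\begin{proof}
Scale so that $|w|=1$, and suppose that $\Tr[H(w)\rho]\geq1-\beta$ for some $\rho$.
Let $h_e:=\Tr[H_e\rho]$, and let $p_e$ be the probability that $\mu_\rho$ cuts $e$.
Then $p\cdot w\leq\frac12+\beta$.

Minimize $p\cdot u$ subject to $u\geq0$, $|u|=1$, and $h\cdot u\geq1-\beta$.
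An optimal vertex $u$ has at most two nonzero entries.
It is therefore a bipartite graph, and $\OPT(u)=1$.
By continuity, the segment from $w$ to $u$ contains a graph $w'$ with $\OPT(w')=1-\beta$.
Both endpoints, and hence $w'$, satisfy the inequalities $h\cdot w'\geq1-\beta$ and $p\cdot w'\leq\frac12+\beta$.
Definition~\ref{def:relaxation} now gives $\gamma\leq(\frac12+\beta)/(1-\beta)\leq\frac12+2\beta$, a contradiction.
\end{proof}

Under the hypothesis of Lemma~\ref{lem:reduction}, the matrices $K_e:=(1-\beta)I-H_e$ have the following properties for every nonzero graph $w$:
\begin{itemize}
\item[(S1)] if $\OPT(w)\leq(\frac12+\beta)|w|$, then $K(w)$ is positive definite;
\item[(S2)] if $\OPT(w)\geq(1-\beta)|w|$, then $K(w)$ is not positive definite.
\end{itemize}
We now bound the size of any family of $D\times D$ Hermitian matrices with these properties.
We assume throughout that $0<\beta\leq\frac1{100}$ and $\beta n\geq64$.

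Write $g(w):=\OPT(w)-|w|/2$ for the gain, which is subadditive in $w$.
Let $E(R)$ be the clique on a vertex set $R$, and let $\one:=E([n])$.
We have $g(E(R))\leq|R|/4$, so $g(\one/M)\leq\beta/2$ and $K(\one/M)$ is positive definite.
Properties (S1) and (S2) are preserved under congruence, so we may assume
\begin{equation}
K(\one/M)=I.
\label{eq:unit}
\end{equation}

\begin{lem}
\label{lem:order}
Under {\rm(S1)} and \eqref{eq:unit}, the following hold for every pair $e$, vertex set $R$, and set of pairs $F$:
\begin{align}
K_e&\succeq-\beta^{-1}I,\label{eq:edge}\\
K(E(R))&\succeq-\frac{|R|}{2\beta}\,\chi_R\,I,\label{eq:clique}\\
K(F)&\preceq\big(n^2+|F|/\beta\big)I.\label{eq:upper}
\end{align}
Here $\chi_R=1$ if $|R|-1<1/(2\beta)$, and $\chi_R=0$ otherwise.
\end{lem}
\begin{proof}
For a graph $w$, put $\tau:=\frac2\beta\max\{0,\,g(w)-\beta|w|\}$.
Then $g(w+\tau\one/M)\leq g(w)+\beta\tau/2\leq\beta(|w|+\tau)$, so $K(w)\succeq-\tau I$.
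A single edge gives \eqref{eq:edge}.
For a clique, $\tau\leq|R|\max\{0,\frac1{2\beta}-(|R|-1)\}$, which gives \eqref{eq:clique}.
Finally, $g(\one-F)\leq n/4+|F|/2$, so
\[
K(F)=MI-K(\one-F)\preceq\Big(M+\frac n{2\beta}+\frac{|F|}\beta\Big)I.
\]
This gives \eqref{eq:upper}.
\end{proof}

Property (S2) provides a state of negative energy for each hidden cut $x$.
The next lemma replaces these states by a function of mean degree $O(\ln D)$, and the lemma after it shows that such a function cannot have very negative energy.
The plan of passing from small dimension to low degree follows Lee, Raghavendra, and Steurer~\cite{lrs}.
We carry it out by random conditioning, a device familiar from information-theoretic de Finetti arguments~\cite{brandao}.

\begin{lem}
\label{lem:smoothing}
Let $\ket{\psi_x}\in\mathbb C^D$ be unit vectors indexed by a uniform $x\in\{\pm1\}^n$.
For $U\subseteq[n]$ and $z\in\{\pm1\}^U$, define
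\[
\sigma_{U,z}:=\E\big[\,\ket{\psi_x}\bra{\psi_x}\ \big|\ x_U=z\,\big],\qquad\Psi^U(z):=\sqrt{\sigma_{U,z}}.
\]
There is an integer $n'\in[n/2,n]$ such that $\E_UL(\Psi^U)\leq2\ln D$ for a uniformly random set $U$ of size $n'$.
\end{lem}
\begin{proof}
Let $f(j)\in[0,\ln D]$ be the average of $\Ent(\sigma_{U,z})$ over $|U|=j$ and $z$.
By telescoping, some $n'\in[n/2,n]$ satisfies $f(n'-1)-f(n')\leq(2\ln D)/n$.

Fix $U$ of size $n'$, an index $i\in U$, and all coordinates of $z$ except $z_i$.
Let $\sigma_\pm$ be the two resulting states, and let $\bar\sigma$ be their average.
By \eqref{eq:hellinger},
\[
\Ent(\bar\sigma)-\frac{\Ent(\sigma_+)+\Ent(\sigma_-)}2
=\frac{\KL(\sigma_+\|\bar\sigma)+\KL(\sigma_-\|\bar\sigma)}2
\geq\frac14\|\sqrt{\sigma_+}-\sqrt{\sigma_-}\|^2.
\]
The average of the right side over $z$ is $\sum_{S\ni i}\|\Psi^U_S\|^2$.
Summing over $i\in U$ and averaging over $U$ gives $\E_UL(\Psi^U)\leq n'(f(n'-1)-f(n'))\leq2\ln D$.
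\end{proof}

The main step does not depend on the dimension.
We test a small random clique on a signed combination of Fourier coefficients.
The combination is chosen so that each edge of the clique behaves, on average, as if it were cut.
Cliques have no large cut, so \eqref{eq:clique} bounds the resulting energy from below.

\begin{lem}
\label{lem:key}
Assume {\rm(S1)} and \eqref{eq:unit}.
Let $|U|\geq n/2$, and let $\Psi:\{\pm1\}^U\to\mathbb C^{D\times D}$ satisfy $\E_z\|\Psi(z)\|^2=1$.
Then
\[
\E_z\sum_{ij\subseteq U}(1-z_iz_j)K_{ij}[\Psi(z)]\ \geq\ -\frac{55n}{\beta}L(\Psi)-\frac{n^2}4\exp\Big(-\frac1{8\beta}\Big).
\]
\end{lem}
\begin{proof}
Write $L:=L(\Psi)$, and abbreviate $S\cup\{i,j\}$ by $S+ij$.
By Parseval's identity, the left side equals $\mathcal E_0+\mathcal E_1$, where
\[
\mathcal E_0:=\sum_{S\subseteq U}\ \sum_{ij\subseteq U\setminus S}K_{ij}[\Psi_S-\Psi_{S+ij}],\qquad
\mathcal E_1:=\sum_{S\subseteq U}\ \sum_{ij\subseteq U\setminus S}K_{ij}[\Psi_{S+i}-\Psi_{S+j}].
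\]
By \eqref{eq:edge},
\begin{equation}
\mathcal E_1\geq-\frac2\beta\sum_{T\subseteq U}|T|\,|U\setminus T|\,\|\Psi_T\|^2\geq-\frac{2n}\beta L.
\label{eq:odd}
\end{equation}
It remains to bound $\mathcal E_0$.

\medskip\noindent\textit{Parameters.}
For integers $\ell,t\geq0$, put
\[
v_\ell:=\frac1{\max\{\beta n/8,\ 2\ell+4\}},\qquad
p_\ell:=\frac{v_\ell}{1+v_\ell},\qquad
\theta_t:=\min\Big\{\frac12,\frac{8t}{\beta n}\Big\}.
\]
Then
\begin{equation}
t\,v_{t-2}\leq\theta_t\quad(t\geq2),\qquad
\theta_t\Big(n^2+\frac{2tn}\beta\Big)\leq\frac{9tn}\beta.
\label{eq:theta}
\end{equation}
Set $\alpha_0=\alpha_1=1$, and define $\alpha_t$ for $t\geq2$ by
\begin{equation}
1-\frac1{\alpha_t}=\alpha_{t-2}\,v_{t-2}^2\binom t2.
\label{eq:alpha}
\end{equation}
If $1\leq\alpha_{t-2}\leq2$, the right side lies between $0$ and $\theta_t^2\leq\frac14$.
By induction, $1\leq\alpha_t\leq2$ and $\alpha_t-1\leq2\theta_t^2\leq\theta_t$ for all $t$.

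\medskip\noindent\textit{The random clique.}
Fix $S\subseteq U$ of size $\ell$, and write $v,p,\alpha$ for $v_\ell,p_\ell,\alpha_\ell$.
Put each vertex of $U\setminus S$ into a set $R$ independently with probability $p$.
Let $b_k=1$ for $k\in R$, and $b_k=-v$ otherwise.
These variables are independent, with mean zero and variance $v$.
Define
\[
Y:=\sum_{kl\subseteq U\setminus S}b_kb_l\Psi_{S+kl},\qquad
Q_S:=\frac1{\alpha p^2}\,\E_R\,K(E(R))[\Psi_S-\alpha Y].
\]
We estimate $\sum_SQ_S$ from both sides.

\medskip\noindent\textit{Upper bound.}
The event $i,j\in R$ has probability $p^2$.
On this event,
\[
\Psi_S-\alpha Y=(\Psi_S-\alpha\Psi_{S+ij})-\alpha\sum_kb_k(\Psi_{S+ik}+\Psi_{S+jk})-\alpha\sum_{kl}b_kb_l\Psi_{S+kl},
\]
where $k$ and $l$ range over $U\setminus(S+ij)$.
The random coefficients $1$, $b_k$, and $b_kb_l$ are mutually orthogonal.
We also have the identity
\[
\alpha^{-1}K[X-\alpha X']=K[X-X']-(1-\alpha^{-1})K[X]+(\alpha-1)K[X'].
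\]
Together these give
\begin{equation}
\begin{split}
Q_S=\sum_{ij\subseteq U\setminus S}\Big(&K_{ij}[\Psi_S-\Psi_{S+ij}]-(1-\alpha^{-1})K_{ij}[\Psi_S]+(\alpha-1)K_{ij}[\Psi_{S+ij}]\\
&+\alpha v\sum_kK_{ij}[\Psi_{S+ik}+\Psi_{S+jk}]+\alpha v^2\sum_{kl}K_{ij}[\Psi_{S+kl}]\Big).
\end{split}
\label{eq:five}
\end{equation}
Sum \eqref{eq:five} over $S$.
Below, $t$ always denotes $|T|$.

The first terms sum to $\mathcal E_0$.
In the fifth terms, each $K_{ij}[\Psi_T]$ with $ij\subseteq U\setminus T$ occurs $\binom t2$ times, with coefficient $\alpha_{t-2}v_{t-2}^2$.
By \eqref{eq:alpha}, the second and fifth terms cancel exactly.

By \eqref{eq:upper} and \eqref{eq:theta}, the third terms sum to
\[
\sum_{T:\,t\geq2}(\alpha_{t-2}-1)K(E(T))[\Psi_T]\leq\sum_T\theta_t\Big(n^2+\frac{t^2}\beta\Big)\|\Psi_T\|^2\leq\frac{9n}\beta L.
\]

For the fourth terms, put $J_e:=K_e+\beta^{-1}I\succeq0$.
Then
\[
K_{ij}[\Psi_{S+ik}+\Psi_{S+jk}]\leq2J_{ij}[\Psi_{S+ik}]+2J_{ij}[\Psi_{S+jk}].
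\]
Let $F_T$ be the set of pairs joining $T$ to $U\setminus T$.
Given $T$, $i\in T$, and $j\in U\setminus T$, there are $t-1$ ways to write $T=S+ik$.
Also $J(F_T)\preceq(n^2+2tn/\beta)I$ by \eqref{eq:upper}.
Hence the fourth terms sum to at most
\[
\sum_{T:\,t\geq2}2\alpha_{t-2}v_{t-2}(t-1)\,J(F_T)[\Psi_T]
\leq\sum_T4\theta_t\Big(n^2+\frac{2tn}\beta\Big)\|\Psi_T\|^2\leq\frac{36n}\beta L.
\]
We conclude that
\begin{equation}
\sum_SQ_S\leq\mathcal E_0+\frac{45n}\beta L.
\label{eq:Qupper}
\end{equation}

\noindent\textit{Lower bound.}
By \eqref{eq:clique} and $1\leq\alpha\leq2$,
\begin{equation}
-Q_S\leq\frac{\E[\,|R|\chi_R]}{\beta p^2}\|\Psi_S\|^2+\frac{2\,\E[\,|R|\,\|Y\|^2]}{\beta p^2}.
\label{eq:two}
\end{equation}
Writing $|R|$ as a sum of indicators and using orthogonality again, we get
\[
\E[\,|R|\,\|Y\|^2]=p\sum_{i\in U\setminus S}\E[\,\|Y\|^2\mid i\in R]\leq p(2v+nv^2)\sum_{kl\subseteq U\setminus S}\|\Psi_{S+kl}\|^2.
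\]
Since $v/p=1+v\leq\frac54$ and $tv_{t-2}\leq\frac12$, the second terms of \eqref{eq:two} sum over $S$ to at most
\[
\frac5{2\beta}\sum_{T:\,t\geq2}\binom t2(2+nv_{t-2})\|\Psi_T\|^2\leq\frac{4n}\beta L.
\]
In the same way, when $S\neq U$, the coefficient of $\|\Psi_S\|^2$ in \eqref{eq:two} is at most
\begin{equation}
\frac n{\beta p}\Pr\Big[\mathrm{Bin}(|U|-\ell-1,\,p)<\frac1{2\beta}\Big].
\label{eq:binomial}
\end{equation}
When $S=U$, that coefficient is zero.

If $2\ell+4>\beta n/8$, then $\ell\geq3$ and $1/p=2\ell+5\leq4\ell$, so \eqref{eq:binomial} is at most $4\ell n/\beta$.
Otherwise $1/p=1+\beta n/8\leq\beta n/4$ and $|U|-\ell-1\geq n/4$.
The binomial variable then has mean at least $1/\beta$, and the Chernoff bound shows that \eqref{eq:binomial} is at most $\frac{n^2}4\exp(-\frac1{8\beta})$.
Thus
\begin{equation}
\sum_SQ_S\geq-\frac{8n}\beta L-\frac{n^2}4\exp\Big(-\frac1{8\beta}\Big).
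\label{eq:Qlower}
\end{equation}
The lemma follows from \eqref{eq:odd}, \eqref{eq:Qupper}, and \eqref{eq:Qlower}.
\end{proof}

\begin{thm}
\label{thm:lmi}
Let $0<\beta\leq\frac1{100}$ and $\beta n\geq64$.
If a family $(K_e)$ of $D\times D$ Hermitian matrices satisfies {\rm(S1)} and {\rm(S2)}, then
\[
\ln D\geq\frac{\beta^2n}{2200}.
\]
\end{thm}
\begin{proof}
Normalize as in \eqref{eq:unit}.
For $x\in\{\pm1\}^n$, let $u^x$ be the graph with weights $1-x_ix_j$.
In the graph $u^x+\beta|u^x|\one/M$, the cut $x$ has at least a $1/(1+\beta)\geq1-\beta$ fraction of the weight.
By (S2), there is a unit vector $\ket{\psi_x}$ with $\bra{\psi_x}K(u^x)\ket{\psi_x}\leq-\beta|u^x|$.
This also holds trivially when $u^x=0$.
Since $\E_x|u^x|=M$,
\begin{equation}
\E_x\sum_{ij}(1-x_ix_j)\bra{\psi_x}K_{ij}\ket{\psi_x}\leq-\beta M.
\label{eq:planted}
\end{equation}

Apply Lemma~\ref{lem:smoothing} to these vectors.
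For $ij\subseteq U$, the term of \eqref{eq:planted} indexed by $ij$ equals $\E_z(1-z_iz_j)K_{ij}[\Psi^U(z)]$.
Each pair lies in $U$ with probability $\binom{n'}2/M$, so
\[
\E_U\E_z\sum_{ij\subseteq U}(1-z_iz_j)K_{ij}[\Psi^U(z)]\leq-\beta\binom{n'}2\leq-\frac{\beta n^2}{10}.
\]
Lemmas~\ref{lem:smoothing} and~\ref{lem:key} now give
\[
\frac{\beta n^2}{10}\leq\frac{110\,n\ln D}\beta+\frac{n^2}4\exp\Big(-\frac1{8\beta}\Big).
\]
For $\beta\leq\frac1{100}$ the last term is at most $\beta n^2/40$, and the theorem follows.
\end{proof}

\begin{cor}
\label{cor:limit}
For all $n\geq2$ and $q\geq1$,
\[
\gamma^*(n,q)\leq\frac12+3200\sqrt{q/n}.
\]
The same bound holds for every $\gamma$ such that some $q$-qubit relaxation satisfies $\lambda_{\max}(H(w))\leq\OPT(w)/\gamma$ for all $w$.
\end{cor}
\begin{proof}
Put $\beta:=64\sqrt{q/n}$, so that $\beta n\geq64$.
If $\beta>\frac1{100}$, the stated bound exceeds one.
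Otherwise, suppose $\gamma>\frac12+2\beta$.
The matrices $K_e=(1-\beta)I-H_e$ satisfy (S2) because $(H_e)$ is a relaxation.
They satisfy (S1) by Lemma~\ref{lem:reduction} in the first case, and by $(\frac12+\beta)/\gamma<1-\beta$ in the second.
Theorem~\ref{thm:lmi} gives $q\ln2\geq4096q/2200$, which is false.
Hence $\gamma\leq\frac12+2\beta$.
\end{proof}

\begin{remark}
\label{rem:layout}
\normalfont
The limits also hold for relaxations that forbid a small set $F_0$ of pairs, such as the pairs inside the blocks of a fixed QRAO assignment.
In Proposition~\ref{prop:classical}, deleting $F_0$ from $w^x$ adds $O(|F_0|/n^2)$ to the bound.
Lemma~\ref{lem:reduction} is unchanged.

For Theorem~\ref{thm:lmi}, suppose that $|F_0|=\delta M$ with $\delta\leq\beta^2/10$, and that (S1) and (S2) are known only for graphs avoiding $F_0$.
Let $u$ be the uniform graph of total weight one on the allowed pairs.
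Then $g(u)\leq\beta/4$.
Define $K_e:=\frac2\beta K(u)$ for $e\in F_0$.
Replacing forbidden edges of total weight $a$ by $\frac{2a}\beta u$ raises the gain by at most $a$, and raises $\beta|w|$ by $(2-\beta)a$.
So (S1) now holds for all graphs.

After the normalization \eqref{eq:unit}, we have $K(u)=I/\lambda$ with $\lambda=1-\delta+2\delta/\beta$.
Apply (S2) to $\tilde u^x+\beta|\tilde u^x|u$, where $\tilde u^x$ is the allowed part of $u^x$.
This gives \eqref{eq:planted} with the right side
\[
\frac{-\beta(1-\delta)+2\delta/\beta}{\lambda}\,M\leq-\frac{\beta M}2.
\]
The rest of the proof yields $\ln D\geq\beta^2n/4400$.
\end{remark}

\section{Conclusions}
\subsection{Summary of Results}
For large compression ratio $r$ and sufficiently many vertices, the best approximation ratio of a quantum relaxation of MaxCut, in the sense of Definition~\ref{def:relaxation}, is $\frac12+r^{-1/2+o(1)}$.
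It is attained by compressing nearly parallel qubit states and rounding their two-body correlations.
Neither a larger norm, nor non-local terms, nor complete knowledge of the relaxed state can improve the exponent.
Non-commuting terms and several copies of the state are both necessary, since without either one the ratio is at most $\frac12+O(1/r)$.

\subsection{Future Directions}
\subsubsection{The Logarithmic Factor}
We have not closed the factor $\sqrt{\log r}$ in \eqref{eq:main}.
In the construction it comes from the entropy of the positions of the ones in a string of low Hamming weight.
Lemma~\ref{lem:smoothing} bounds the size of a typical Fourier set but does not charge for the positions of its elements.
We expect that the construction has the correct order.

\subsubsection{Small Compression Ratios and State Preparation}
Our constants give no improvement at the values $r\leq3$ in Table~\ref{tab:ratios}, and it would be useful to know the smallest $r$ at which non-commuting terms beat all commuting ones.
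The complexity of preparing a state of energy at least $\OPT(w)$ for the Hamiltonian \eqref{eq:hamiltonian} is also open.
The hardness proof for standard QRAO~\cite{hadfield-preparation} uses a rounding that retains a constant fraction of the gain on every graph, which Theorem~\ref{thm:construction} does not assert.

\end{document}
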